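# Eigenvalues of Perron-Frobenius Estimators in Reproducing Kernel Hilbert $C^*$-Modules and a Random Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Reproducing kernel Hilbert $C^*$-modules (RKHMs) provide an estimator of the Perron-Frobenius operator of $m$ interacting systems, whose eigenvalues are used to extract relations among the systems. We determine the limiting distribution of these eigenvalues along one exactly observed chaotic trajectory. With the Laplacian kernel on the line, the limit is random: a fraction $\Theta$ of the eigenvalues spreads uniformly over the unit circle, and all the others are exactly zero. Here $m\Theta$ is the value of an explicit random assignment problem on the $m$ components. With the Gaussian kernel, the limit is the uniform distribution on the circle. We prove this for exponentially mixing systems with scalar components, and for analytic expanding maps with components of any dimension. In each case, systems with the same invariant measure have the same limit, whether or not their components interact.

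## 1 Introduction

Kernel methods represent a nonlinear dynamical system by a linear operator on a feature space, and the eigenvalues of an estimate of this operator are read as frequencies and decay rates (Kawahara, 2016). Hashimoto et al. (2020) extended this approach to $m$ interacting systems by using RKHMs over $\mathbb C^{m\times m}$. From observations $x_0,\dots,x_T$, they construct an $mT\times mT$ matrix $\mathbf K_T$. They then assemble the modes with $|\lambda|=1$ into a matrix $c_{\rm inv}$, which is meant to describe time-invariant relations among the components.

However, the behavior of the eigenvalues of $\mathbf K_T$ for large $T$ has not been analyzed. The convergence result for $\mathbf K_T$ assumes that the underlying operator is bounded, and this assumption rules out interaction (Remark 2.1). We therefore ask: *where are the eigenvalues of $\mathbf K_T$ when the components do interact, and does their distribution reflect the interaction?*

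We answer this question for chaotic systems observed without noise. For scalar components and the Laplacian kernel, which is the choice in the time-series experiments of Hashimoto et al., the empirical eigenvalue distribution converges in law to
$$(1-\Theta)\delta_0+\Theta\sigma .$$
Here $\sigma$ is the uniform distribution on the unit circle, and $m\Theta$ is the largest total length of a family of disjoint cycles in a random graph on the components. Moreover, $\mathbf K_T$ has a Jordan block of size of order $T$, its spectral radius is below $1$ by an amount of order $T^{-3}$, and $c_{\rm inv}=0$. For the Gaussian kernel, the limit is $\sigma$.

The closest earlier result we know is that of Korda et al. (2020, Section 6.1) on Hankel dynamic mode decomposition (DMD). Using orthogonal polynomials, they show that its eigenvalues equidistribute on the circle when the spectral density is bounded below. There the sample size is already infinite, and the matrix is a compression of a unitary operator. Circle laws are also known for random polynomials whose extreme coefficients are not too small (Hughes & Nikeghbali, 2008) and for matrix polynomials with independent entries (Barbarino & Noferini, 2021). Our matrix has neither a unitary structure nor independent entries, since it is a function of one initial state.

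For analytic expanding maps, extended DMD converges to the Ruelle-Pollicott resonances when samples sufficiently outnumber observables (Wormell, 2023; Akindji et al., 2024). For $\mathbf K_T$ the two numbers are equal. In that regime, Korda & Mezić (2018) obtain subsequential limits of individual eigenpairs. Recent work addresses spurious eigenvalues of kernel estimators through residuals (Herwig et al., 2025) or smoothing (Tang, 2026). We are not aware of an earlier limit law for the eigenvalues of a kernel estimator on a deterministic chaotic trajectory, even for $m=1$.

Section 2 reviews the estimator and specifies the systems. Section 3 describes the characteristic polynomial. Sections 4 and 5 treat the Laplacian and Gaussian kernels, and Section 6 concludes. The proofs are collected in Appendix A.

## 2 Backgrounds

We recall the estimator in Section 2.1 and introduce two classes of systems in Section 2.2. Throughout, $m$ is fixed and $T\to\infty$. Constants $C$ do not depend on $T$, and "w.h.p." means with probability tending to $1$.

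### 2.1 Perron-Frobenius estimators in RKHMs

Let $\mathcal X=[0,1]^d$ and $\gamma>0$. Let $\tilde k$ be the Laplacian kernel $e^{-\gamma|y-y'|}$ with $d=1$, or the Gaussian kernel $e^{-\gamma|y-y'|^2}$. We write $\mathcal H$ for its reproducing kernel Hilbert space and $\tilde\phi$ for its feature map.

The matrix-valued kernel $k(x,x')=[\tilde k(x_i,x'_j)]_{i,j}$ on $\mathcal X^m$ generates an RKHM. It can be identified with the space $\mathcal H^m$ of row vectors, with feature map $\phi(x)=[\tilde\phi(x_1),\dots,\tilde\phi(x_m)]$.

Let $x_t=[x_{t,1},\dots,x_{t,m}]$, $0\le t\le T$, be data whose components are all distinct. Set
$$\mathbf G=[k(x_s,x_t)]_{0\le s,t<T},\qquad \mathbf G'=[k(x_s,x_{t+1})]_{0\le s,t<T}.$$
Both kernels are strictly positive definite, so $\mathbf G$ is invertible. Let $[\phi(x_0),\dots,\phi(x_{T-1})]=Q\mathbf R$ be the QR decomposition without truncation. The estimator of Hashimoto et al. (2020, Theorem 6.1) is
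$$\mathbf K_T=Q^*[\phi(x_1),\dots,\phi(x_T)]\mathbf R^{-1}=\mathbf R(\mathbf G^{-1}\mathbf G')\mathbf R^{-1}.\tag{1}$$
We study $\nu_T=\frac1{mT}\sum_\lambda\delta_\lambda$, where $\lambda$ runs over the eigenvalues of $\mathbf K_T$ with algebraic multiplicity.

**Remark 2.1.** For $x_{t+1}=f(x_t)$, the operator being estimated is defined by $K\phi(x_t)=\phi(f(x_t))$. Suppose that $f$ is continuous, the trajectory is dense, and $K$ extends to a bounded $\mathbb C^{m\times m}$-linear map. Since $K$ commutes with the matrix units, it applies one operator $K_0$ to every entry. By continuity, $\tilde\phi(f_i(x))=K_0\tilde\phi(x_i)$ for all $x$, so $f_i(x)$ depends only on $x_i$. Formula (1) needs no such assumption.

### 2.2 Interacting chaotic systems

For scalar components, we need only the following statistical properties.

**Definition 2.2 (Exponentially mixing).** A stationary process $(x_t)_{t\in\mathbb Z}$ in $[0,1]^m$ is *exponentially mixing* if the following hold for some $C,\beta>0$ and $\rho\in(0,1)$.

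- **(A1)** $x_0$ has a bounded density. We denote the density of $x_{0,i}$ by $p_i$.
- **(A2)** $\mathbb P(|x_{t,i}-x_{s,j}|\le r)\le Cr^\beta$ for all $r>0$ and $(t,i)\ne(s,j)$.
- **(A3)** For any intervals $J_1,\dots,J_l\subseteq\{0,\dots,T\}$ at mutual distance at least $L$, the blocks $(x_t)_{t\in J_1},\dots,(x_t)_{t\in J_l}$ can be coupled with mutually independent copies $(x'_t)$ so that $\mathbb P(\max_t|x_t-x'_t|>\rho^L)\le CT\rho^L$.

For vector components, we also use analyticity.

**Definition 2.3 (Analytic expanding map).** Let $\Omega=\mathcal X^m$. Let $g_a:\Omega\to\Omega$ be finitely many injective maps, real analytic near $\Omega$, with $\det Dg_a\ne0$ and $\|Dg_a\|<1$ on $\Omega$. Suppose their images partition $\Omega$ up to null sets. The map $f$ that equals $g_a^{-1}$ on $g_a(\Omega)$ is called an *analytic expanding map*.

An example is the coupled map lattice
$$f_i(x)=3\Big(x_i+\kappa\,x_i(1-x_i)\sum_{j=1}^m(x_j-x_i)\Big)\bmod 1,$$
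with small $|\kappa|$ and coordinatewise operations.

**Remark 2.4.** An analytic expanding map has an invariant density bounded above and below, and its sequence of branch symbols is exponentially mixing (Bowen, 1975). Since $L$ symbols determine a state up to an exponentially small error, Berbee's (1979) coupling gives (A3). Condition (A2) is Eq. (7) below. Hence, for $d=1$, its stationary trajectories satisfy Definition 2.2. So do those of hyperbolic toral automorphisms with positive matrices, such as the cat map. For these, (A3) follows from a Markov partition, and (A2) holds because $x_{t,i}-x_{s,j}$ is uniform modulo $1$.

## 3 Characteristic Polynomial of the Estimator

In this section, we reduce the problem to estimating the coefficients of $P_T(z)=\det(z-\mathbf K_T)$. We begin with the block version of the companion form used in DMD (Rowley et al., 2009).

Define $c_t\in\mathbb C^{m\times m}$ so that $\sum_{t<T}\sum_i(c_t)_{i,j}\tilde\phi(x_{t,i})$ is the orthogonal projection of $\tilde\phi(x_{T,j})$ onto the span of the earlier features. For $\mathbf t\in\{0,\dots,T\}^m$, let $M(\mathbf t)$ be the determinant obtained from $[k(x_s,x_t)]_{s<T,\,t\le T}$ by deleting the columns $(t_1,1),\dots,(t_m,m)$.

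**Lemma 3.1.** *Every eigenvalue of $\mathbf K_T$ has geometric multiplicity at most $m$, and*
$$P_T(z)=\det\Big(z^TI-\sum_{t<T}c_tz^t\Big)=\frac1{\det\mathbf G}\sum_{\mathbf t}\pm M(\mathbf t)\,z^{t_1+\dots+t_m}.\tag{2}$$

Next, we state a version of the classical Jentzsch-Szegő criterion (cf. Blatt et al., 1988).

**Lemma 3.2.** *Consider a sequence of polynomials of degrees $N\to\infty$, and let $H$ denote the largest modulus of a coefficient. Suppose that, for every $\eta>0$, there are eventually indices $n\le\eta N$ and $n'\ge(1-\eta)N$ whose coefficients have modulus at least $e^{-\eta N}H$. Then the empirical distributions of the zeros converge weakly to $\sigma$. If the polynomials are random and the hypothesis holds w.h.p. for each $\eta$, the convergence holds in probability.*

## 4 Eigenvalues with the Laplacian Kernel

Let $d=1$ and $\tilde k(y,y')=e^{-\gamma|y-y'|}$. We give a statement for arbitrary data in Section 4.1 and the limit law in Section 4.2.

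### 4.1 Absence of time-invariant modes

This kernel is the covariance of a Markov process. As a result, the projection of $\tilde\phi(x_{T,j})$ involves only the nearest earlier data point on each side of $x_{T,j}$, and the weights sum to less than $1$.

**Proposition 4.1.** *For all data with distinct components, every eigenvalue of $\mathbf K_T$ satisfies $|\lambda|<1$.*

The matrix $c_{\rm inv}$ of Hashimoto et al. (2020, Proposition 6.6) is a sum over the eigenvalues with $|\lambda|=1$. In exact arithmetic it is therefore zero for such data.

### 4.2 Limit law and random assignment

The two neighbors of $x_{T,j}$ may belong to other components and may have been observed at any earlier time. The following graph records their components and ages in the limit.

**Definition 4.2 (Assignment value).** Draw $y$ from the law of $x_0$. Given $y$, draw two edges out of each vertex $j\in\{1,\dots,m\}$, all independently. An edge from $j$ ends at $i$ with probability
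$$\frac{p_i(y_j)}{p_1(y_j)+\dots+p_m(y_j)}.$$
Give the edges independent lengths $U_e$, uniform on $[0,1]$. We define
$$\Theta=\frac1m\max_{\mathcal C}\sum_{e\in\mathcal C}U_e,$$
where $\mathcal C$ ranges over families of vertex-disjoint directed cycles, loops included.

Equivalently, $m\Theta=\max_\pi\sum_ja_{j,\pi(j)}$ over permutations $\pi$. Here $a_{j,i}$ is the largest length of an edge from $j$ to $i$. If there is no such edge, $a_{j,i}$ is $0$ for $i=j$ and $-\infty$ otherwise.

The graph always contains a cycle, and a family uses at most one edge out of each vertex. Thus $0<\Theta<1$ almost surely and $\mathbb E\Theta\le2/3$. For $m=1$, $\Theta$ is the maximum of two uniform variables.

**Theorem 4.3.** *Let $(x_t)$ be exponentially mixing. Let $N_T$ be the number of nonzero eigenvalues of $\mathbf K_T$, and let $r_T$ be its spectral radius.*

1. *The pair $\big(N_T/(mT),\,\nu_T\big)$ converges in law to $\big(\Theta,\,(1-\Theta)\delta_0+\Theta\sigma\big)$.*
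2. *The sequence $T\max_{\lambda\ne0}(1-|\lambda|)$ is tight.*
3. *The sequence $T^3(1-r_T)$ and its reciprocal are both tight.*

**Corollary 4.4.** *$\mathbf K_T$ has a Jordan block at $0$ of size at least $T-N_T/m$, and this bound divided by $T$ converges in law to $1-\Theta>0$. In particular, w.h.p. $\mathbf K_T$ is not diagonalizable.*

Thus the diagonalizability assumed for the modal decomposition fails on long trajectories. By part 2, the eigenvalues also approximate no resonance with $0<|\lambda|<1$. Part 3 shows why Proposition 4.1 is easy to miss numerically: any fixed tolerance in the test $|\lambda|=1$ is met w.h.p.

**Remark 4.5.** The limit depends on the system only through the law of $x_0$, so it is unchanged if the trajectory is replaced by independent samples from that law. If $p_1=\dots=p_m$, it depends only on $m$. For example, the cat map and two uncoupled doubling maps have the same limit.

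**Remark 4.6.** Assignment problems are known to govern the leading exponents of determinants of polynomial matrices (Akian et al., 2016). Theorem 4.3 identifies the random instance that a chaotic trajectory produces.

## 5 Eigenvalues with the Gaussian Kernel

Let $\tilde k(y,y')=e^{-\gamma|y-y'|^2}$. The projection now involves distant data points as well, and the atom at $0$ disappears. We treat scalar components in Section 5.1 and vector components in Section 5.2, by different arguments.

### 5.1 Scalar components

**Theorem 5.1.** *If $d=1$ and $(x_t)$ is exponentially mixing, then $\nu_T\to\sigma$ in probability.*

The exponential sizes of the minors in Eq. (2) are described by the logarithmic potential of $p_1+\dots+p_m$. For $m>1$, many minors contribute to one coefficient and could cancel. The proof finds coefficients near both ends of $P_T$ in which a single, almost maximal, minor dominates.

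### 5.2 Vector components

**Theorem 5.2.** *Let $d\ge1$, let $f$ be an analytic expanding map, and let $x_{t+1}=f(x_t)$, where $x_0$ has any density. Then $\nu_T\to\sigma$ in probability. If $d\ge2$, then moreover w.h.p.*
$$\sum_\lambda\big|\log|\lambda|\big|\le2T^{3/4}.$$

The idea is to close the orbit. Once the branch symbols are fixed, the trajectory is an analytic function of its last state. For one value of that state the trajectory is periodic, so $\mathbf K_T$ is similar to a permutation matrix and $|\det\mathbf K_T|=1$. We then show that this determinant cannot be exponentially small at a typical value of the last state.

## 6 Conclusions

We determined the limiting eigenvalue distribution of the RKHM estimator for interacting chaotic systems observed without noise. With the Laplacian kernel on the line, a random assignment problem divides the eigenvalues between the origin and the unit circle. With the Gaussian kernel, they equidistribute on the circle. Eigenvalues near the circle are therefore not, by themselves, evidence of time-invariant relations.

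Our results concern the estimator without truncation. They do not cover the Laplacian kernel for $d\ge2$. For the Gaussian kernel, they leave open whether $o(T)$ exceptional eigenvalues carry dynamical information.

## A Proofs

We use the following compactness theorem (Hörmander, 1994, Theorems 3.2.12 and 3.2.13). A sequence of subharmonic functions on a connected open set, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $u$. Along that subsequence, $\limsup_n\max_Eu_n\le\max_Eu$ for compact $E$.

### Proof of Lemma 3.1

The first $T-1$ block columns of $\mathbf G'$ are the last $T-1$ block columns of $\mathbf G$. Hence $\mathbf G^{-1}\mathbf G'$ is the block companion matrix with identity blocks on the subdiagonal and last block column $(c_t)_{t<T}$. This gives the bound on multiplicities and the first formula.

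Append the block row $[I,zI,\dots,z^TI]$ to $[k(x_s,x_t)]_{s<T,\,t\le T}$. By the Schur complement formula, the resulting determinant is $P_T(z)\det\mathbf G$. Expanding along the appended rows gives the second formula. ∎

### Proof of Lemma 3.2

For a polynomial $P$ in the sequence, let $u_N=N^{-1}\log|P/H|$. Then $u_N\le\log^+|z|+o(1)$. Cauchy's inequality for the two given coefficients yields
$$\max_{|z|=1/2}u_N\ge-o(1),\qquad\max_{|z|=2}u_N\ge\log2-o(1).$$
Thus every subsequence has a further subsequence with a subharmonic limit $u\le\log^+|z|$, and equality is attained on both circles. The maximum principle, applied inside and outside the unit circle, gives $u=\log^+|z|$ almost everywhere. Taking Laplacians proves the claim. The random version follows by passing to subsequences along which the hypothesis holds almost surely. ∎

### Proof of Proposition 4.1

Let $a<b$ be consecutive points of $\{x_{t,i}:t<T\}$, and let $a<y<b$. For any point $w$ of this set, $h=\tilde k(w,\cdot)$ solves $h''=\gamma^2h$ on $[a,b]$. Hence the projection of $\tilde\phi(y)$ is $\alpha^-\tilde\phi(a)+\alpha^+\tilde\phi(b)$, where
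$$\alpha^-=\frac{\sinh\gamma(b-y)}{\sinh\gamma(b-a)},\qquad\alpha^+=\frac{\sinh\gamma(y-a)}{\sinh\gamma(b-a)},$$
and
$$1-\alpha^--\alpha^+=\frac{2\sinh\frac{\gamma(y-a)}2\sinh\frac{\gamma(b-y)}2}{\cosh\frac{\gamma(b-a)}2}>0.\tag{3}$$
If $y$ lies outside the convex hull of the set, the projection is $e^{-\gamma|y-a|}\tilde\phi(a)$, where $a$ is the nearest point.

For each neighbor $x_{t,i}$ of $x_{T,j}$, draw an edge $e:j\to i$. Let $\alpha_e$ be the corresponding weight, and let $\ell_e=T-t$. By Eq. (2),
$$P_T(z)=z^{mT}\det(I-B(z)),\qquad B(z)_{i,j}=\sum_{e:j\to i}\alpha_ez^{-\ell_e}.\tag{4}$$
For $|z|\ge1$, all absolute column sums of $B(z)$ are less than $1$. Therefore $P_T(z)\ne0$. ∎

### Proof of Theorem 4.3 and Corollary 4.4

We first describe the data near the last observation.

**Lemma A.1.** *The point process with atoms*
$$\big(j,\ i,\ T(x_{t,i}-x_{T,j}),\ 1-t/T\big),\qquad t<T,\quad1\le i,j\le m,$$
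*converges in law to the following process on $\{1,\dots,m\}^2\times\mathbb R\times[0,1]$: draw $y$ from the law of $x_0$, and then draw a Poisson process with intensity $p_i(y_j)\,du\,ds$ on the component $(j,i)$.*

*Proof.* Fix $R$ and consider atoms with $|u|\le R$. Let $L=\lceil\log^2T\rceil$. Cover all but $O(T/L)$ of the times $t<T$ by blocks of length $L^2$ in $\{0,\dots,T-L\}$, separated by gaps of length $L$.

An uncovered time $t\le T-L$ produces an atom with probability $O(1/T)$, by (A1) and (A3). A time $t>T-L$ does so with probability $O(T^{-\beta})$, by (A2). Thus w.h.p. uncovered times produce no atoms. By (A3), we may replace the blocks and $x_T$ by mutually independent copies, since w.h.p. this moves each atom by at most $2T\rho^L=o(1)$. Let $y$ be the copy of $x_T$.

Given $y$, the process is a sum of independent block processes, each of mean $O(L^2/T)$. For almost every $y$, each $y_j$ is a Lebesgue point of every $p_i$. For such $y$, the total mean measure converges to the stated intensity.

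There are $O(TL^2)$ pairs of distinct indices $(t,i,j)$ and $(t',i',j')$ with $t,t'$ in a common block. We bound the probability that both give atoms by integrating over $y$ first. For $j\ne j'$, it is $O(T^{-2})$ by (A1). For $j=j'$, it is $O(T^{-1-\beta})$ by (A1) and (A2). Hence the expected number of pairs of atoms from a common block tends to $0$. Every subsequence then has a further subsequence along which this also holds conditionally on almost every $y$.

These are the hypotheses of the Poisson limit theorem for sums of independent, uniformly negligible point processes (Daley & Vere-Jones, 2008, Section 11.2). ∎

**The limiting graph.** Almost surely $\sum_ip_i(y_j)\ge p_j(y_j)>0$. So for each $j$, the limit process has nearest atoms on both sides of $u=0$, at distances $u_j^-,u_j^+>0$. Given $y$, their marks $(i,s)$ are independent and distributed as the endpoints and lengths in Definition 4.2.

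Selecting these atoms is an almost surely continuous operation, and by Eq. (4) they determine $P_T$. By Skorokhod's representation theorem, we may therefore assume the following almost surely. The graph in Eq. (4) eventually equals that of Definition 4.2, $\ell_e/T\to U_e$, and $\alpha_e\to\bar\alpha_e\in(0,1)$. In addition, Eq. (3) gives
$$T^2\Big(1-\sum_{e\text{ from }j}\alpha_e\Big)\to b_j:=\tfrac12\gamma^2u_j^-u_j^+>0.$$

**Parts 1 and 2.** Expanding the determinant over permutations gives
$$\det(I-B(z))=\sum_{\mathcal C}(-1)^{\#\mathcal C}\Big(\prod_{e\in\mathcal C}\alpha_e\Big)z^{-\sum_{e\in\mathcal C}\ell_e}.\tag{5}$$
Here $\mathcal C$ ranges over families of vertex-disjoint cycles, including the empty family, and $\#\mathcal C$ is the number of cycles.

Different families have different edge sets, so their limiting lengths are almost surely distinct. Hence there are a family $\mathcal C_*$ and a random $\delta>0$ such that, eventually, $\sum_{e\in\mathcal C_*}\ell_e$ exceeds every other total by $\delta T$. Its term cannot cancel. It follows that
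$$N_T=\sum_{e\in\mathcal C_*}\ell_e,\qquad\frac{N_T}{mT}\to\Theta.$$

The nonzero eigenvalues are the zeros of $z^{N_T}\det(I-B(z))$. This polynomial is monic, its coefficients are bounded, and its constant term is bounded away from $0$. Lemma 3.2 proves part 1.

For $0<|z|\le e^{-s/T}$, the ratio of any other term in Eq. (5) to the term of $\mathcal C_*$ is $O(e^{-s\delta})$. For a sufficiently large random $s$, there are thus eventually no zeros in this region. This proves part 2.

**Part 3.** At $r=e^{-s/T^3}$, the $j$-th column sum of $B(r)$ is
$$1+T^{-2}\Big(s\sum_{e\text{ from }j}\bar\alpha_eU_e-b_j+o(1)\Big).$$
For small $s>0$, all these sums are eventually less than $1$, so there is no eigenvalue with $|z|\ge r$. For large $s$, they all exceed $1$, so the nonnegative matrix $B(r)$ has spectral radius greater than $1$. The spectral radius of $B(1)$ is less than $1$. By continuity and the Perron-Frobenius theorem, $\det(I-B(z))$ then vanishes somewhere in $(r,1)$. This proves part 3.

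Finally, the eigenvalue $0$ has algebraic multiplicity $mT-N_T$ and at most $m$ Jordan blocks. This proves Corollary 4.4. ∎

### Proof of Theorem 5.1

Let $S=\{x_{t,i}:0\le t\le T,\ 1\le i\le m\}$, and define
$$w(a)=\prod_{b\in S\setminus\{a\}}|a-b|,\qquad V(y)=-\sum_{j=1}^m\int\log|y-y'|\,p_j(y')\,dy'.$$
The function $V$ is continuous by (A1).

**Step 1: the products $w(a)$.** By (A2), w.h.p. the points of $S$ are at mutual distance at least $r=T^{-3/\beta}$.

By (A1) and (A3), the indicators of $\{x_{0,j}\le y\}$ and $\{x_{L,j}\le y\}$ have covariance $O(L\rho^L)$, uniformly in $y$. The empirical distribution function of each component thus has variance $O(1/T)$. Apply Chebyshev's inequality on a grid of mesh $T^{-1/4}$ and use monotonicity. It follows that w.h.p. each empirical distribution function is uniformly within $O(T^{-1/4})$ of the true one.

The function $\log\max(|a-\cdot|,r)$ has total variation $O(\log T)$, and it differs from $\log|a-\cdot|$ by $O(r)$ in $L^1$. Integration by parts therefore gives, w.h.p. and uniformly in $a\in S$,
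$$\log w(a)=-TV(a)+O(T^{3/4}\log T).$$

**Step 2: the minors.** Let $\Delta$ denote the Vandermonde determinant. For $a,b\in\mathbb R^N$, the Harish-Chandra-Itzykson-Zuber formula (Itzykson & Zuber, 1980) states that
$$\det[e^{a_kb_l}]=\frac{\Delta(a)\Delta(b)}{\prod_{l<N}l!}\int_{U(N)}\exp\Big(\sum_{k,l}a_kb_l|u_{kl}|^2\Big)du,$$
where $du$ is the Haar probability measure. We apply it to $M(\mathbf t)$, writing $\tilde k(y,y')=e^{-\gamma y^2}e^{2\gamma yy'}e^{-\gamma y'^2}$.

The row points do not depend on $\mathbf t$, and two sets of column points differ in at most $m$ elements. Replacing one column point changes the exponent in the integral by at most $2\gamma$, and the logarithm of the Gaussian prefactor by at most $\gamma$. With $A=\{x_{t_1,1},\dots,x_{t_m,m}\}$, we also have
$$|\Delta(S\setminus A)|=\frac{|\Delta(S)|\,|\Delta(A)|}{\prod_{a\in A}w(a)},\qquad r^{m^2}\le|\Delta(A)|\le1.$$
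Hence there is a random number $Z_T$, the same for all $\mathbf t$, such that w.h.p. and uniformly in $\mathbf t$,
$$\log|M(\mathbf t)|=Z_T+T\sum_iV(x_{t_i,i})+O(T^{3/4}\log T).\tag{6}$$
Let $V_i^*$ be the maximum of $V$ on the support of $x_{0,i}$, and let $V^*=\sum_iV_i^*$. By Eq. (2), all coefficients of $P_T\det\mathbf G$ have modulus at most $\exp(Z_T+TV^*+o(T))$.

**Step 3: coefficients without cancellation.** For all but countably many $s>0$, the numbers $V(x_{t,i})-st$, $t\ge0$, are almost surely distinct for each $i$. For such $s$, let $\tau_i$ be the maximizing time. The equidistribution in Step 1 gives $\sup_{t\ge0}V(x_{t,i})=V_i^*$ almost surely. Therefore $V(x_{\tau_i,i})\to V_i^*$ as $s\to0$.

The tuple $(\tau_i)$ is the unique maximizer of $\sum_i(V(x_{t_i,i})-st_i)$. So it is also the unique maximizer of $\sum_iV(x_{t_i,i})$ among the finitely many tuples with the same sum $n=\sum_i\tau_i$.

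Given $\eta>0$, we can thus fix $s$, $n_0$ and $\delta>0$ such that the following hold with probability at least $1-\eta$:

- $n\le n_0$ and $\sum_iV(x_{\tau_i,i})\ge V^*-\eta$;
- every other tuple with sum $n$ has a value smaller by at least $\delta$.

By Eq. (6), one term then dominates the coefficient of $z^n$ in $P_T\det\mathbf G$. That coefficient has modulus at least $\exp(Z_T+T(V^*-\eta)-o(T))$.

The same argument applies to the reversed sequence $(x_{T-t})_{t\ge0}$, whose law does not depend on $T$. It gives the same bound for a coefficient of index at least $mT-n_0'$, with $n_0'$ fixed. Since $\eta$ is arbitrary, Lemma 3.2 applies. ∎

### Proof of Theorem 5.2

An event that holds w.h.p. still does so after an absolutely continuous change of the law of $x_0$. Thus the case $d=1$ follows from Theorem 5.1 and Remark 2.4, and in the remaining cases we may take $x_0$ uniform on $\Omega$.

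We first record some facts valid for every $d$. Let $q=dm$. Choose a small Euclidean neighborhood $\Omega'\subset\mathbb C^q$ of $\Omega$ on which every $g_a$ is holomorphic with $\|Dg_a\|\le\rho<1$. Since $\Omega'$ is convex, each $g_a$ is a $\rho$-contraction of $\Omega'$ into itself.

Define the symbols $\omega_t$ by $x_t=g_{\omega_t}(x_{t+1})$. For a word $w=w_0\dots w_{n-1}$, let $g_w=g_{w_0}\circ\dots\circ g_{w_{n-1}}$, and let $\pi(w)=\operatorname{vol}g_w(\Omega)$ be its probability. The functions $\log|\det Dg_a|$ are Lipschitz, so summing a geometric series gives $|\det Dg_w|\asymp\pi(w)$ on $\Omega$, uniformly in $w$. This has two consequences:

- $\pi(vw)\asymp\pi(v)\pi(w)$;
- given the first $n$ symbols, $x_n$ has density at most $C$.

For $n\ge1$ and fixed other components of $y$, the map $y_j\mapsto y_j-(g_wy)_i$ multiplies distances by at least $1-\rho$. Conditioning on the first $n$ symbols therefore gives
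$$\mathbb P(|x_{n,j}-x_{0,i}|\le r)\le Cr^d\qquad\text{for }(n,j)\ne(0,i),\tag{7}$$
where the case $n=0$ is immediate.

The *closed orbit* $(x_t^\circ)_{t\in\mathbb Z/T}$ is the unique solution of $x^\circ_t=g_{\omega_t}(x^\circ_{t+1})$ for $0\le t<T$. It satisfies $|x_t^\circ-x_t|\le C\rho^{T-t}$. Let $\mathbf G^\circ$ be its Gram matrix. From now on, $d\ge2$.

**Lemma A.2.** *W.h.p., all eigenvalues of $\mathbf G^\circ$ and $\mathbf G$ are at least $e^{-\Lambda}$, where $\Lambda=CT^{2/3}\log T$.*

*Proof.* A cyclic rotation of $\omega_0\dots\omega_{T-1}$ changes its probability by a bounded factor. Hence probability bounds for the closed orbit at time $0$ hold at every time, up to a constant. In particular, Eq. (7) for $n\le T/2$ and a union bound show that w.h.p. all the points $x^\circ_{t,i}$ are at mutual distance at least $T^{-3}$.

Let $L=\lceil T^{2/3}\rceil$ and $D=\lceil(d!\,mT)^{1/d}\rceil=O(\sqrt T)$. Call the times $L\le s\le T-L$ *far* and the other times *near*. Condition on $\omega_L,\dots,\omega_{T-1}$. For far $s$, the state $x_s^\circ$ is within $C\rho^L$ of the known point $g_{\omega_s\dots\omega_{s+L-1}}(0)$.

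By counting dimensions, there is a real polynomial $h$ of degree at most $D$, with $\max_{\mathcal X}|h|=1$, that vanishes at all components of these known points. Markov's polynomial inequality gives $|\nabla h|\le CD^2$ on $\mathcal X$. Thus $|h(x_{s,j}^\circ)|\le CD^2\rho^L$ for far $s$.

Fix $i$ and let $a=x^\circ_{0,i}$. The word $w=\omega_0\dots\omega_{L-1}$ has conditional probability at most $C\pi(w)$, and $x_0^\circ\in g_w(\Omega)$. If $|h(a)|\le T^{-2D}$, then $|h(y_i)|\le2T^{-2D}$ for all $y\in g_w(\Omega)$, because $L\gg D\log T$. The inequality of Brudnyi & Ganzburg (1973) states that
$$\max_{\mathcal X}|h|\le(4d/\operatorname{vol}E)^D\sup_E|h|\qquad\text{for measurable }E\subseteq\mathcal X.$$
So the sets $g_w(\Omega)$ in question have total volume $O(T^{-2})$. Hence $|h(a)|>T^{-2D}$ except with probability $O(T^{-2})$.

Let $J=\lceil\log^2T\rceil$, and define
$$F(y)=\Big(\frac{h(y)}{h(a)}\Big)^J\prod_b\frac{|y-b|^2}{|a-b|^2},$$
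where $b\ne a$ ranges over the components at near times. Then $F(a)=1$, and $F$ vanishes at the other near points. At far points, for large $T$,
$$|F|\le(CD^2\rho^LT^{2D})^J(dT^6)^{2mL}\le T^{-2}.$$

The degree of $F$ is $O(L)$ and $\max_{\mathcal X}|F|\le e^{CL\log T}$. Its monomial coefficients $F_{\mathbf n}$ therefore obey a bound of the same form. The functions $\sqrt{(2\gamma)^{|\mathbf n|}/\mathbf n!}\;y^{\mathbf n}e^{-\gamma|y|^2}$ form an orthonormal basis of $\mathcal H$, so
$$\|e^{-\gamma|\cdot|^2}F\|_{\mathcal H}^2=\sum_{\mathbf n}|F_{\mathbf n}|^2\frac{\mathbf n!}{(2\gamma)^{|\mathbf n|}}\le e^{CL\log T}.$$

By rotation and a union bound, w.h.p. such an $F$ exists for each of the $mT$ points $a$ of the closed orbit. Given coefficients $(v_b)$ indexed by these points, choose $a$ with $|v_a|$ maximal. The inner product of $\sum_bv_b\tilde\phi(b)$ with $e^{-\gamma|\cdot|^2}F$ has modulus at least $|v_a|(e^{-\gamma d}-m/T)$. The Cauchy-Schwarz inequality proves the claim for $\mathbf G^\circ$.

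Finally, $\mathbf G$ is within $CT\rho^T$ in norm of a principal submatrix of the Gram matrix of the closed orbit of period $2T$. This proves the claim for $\mathbf G$. ∎

**Lemma A.3.** *Let $u\le0$ be plurisubharmonic on $\Omega'$, with $\max_\Omega u\ge-M$. Then, for all sufficiently small $r$,*
$$\int_\Omega|u|\le CM,\qquad\int_\Omega\Big(\sup_{B(y,r)}u-u(y)\Big)dy\le CMr^{1/4}.$$
*Here $B(y,r)$ is a ball in $\mathbb C^q$. The constant and the range of $r$ depend only on $\Omega'$.*

*Proof.* Let $\Psi(\theta)=((1+\cos\theta_l)/2)_{l\le q}$. Choose $a>0$ so that $\Psi$ maps the tube $|\operatorname{Im}\theta|<3a$ into $\Omega'$, and set $v=u\circ\Psi$. Let $A(\eta)$ be the mean of $v(\theta+\mathrm i\eta)$ over $\theta\in[0,2\pi]^q$. A plurisubharmonic function of the imaginary part alone is convex, so $A$ is convex.

The compactness theorem, applied to the family of functions $v/M$, gives $\int_{|\eta|<a}|A|\le CM$. Hence $A(\eta)\ge-CM$ for some $|\eta|<a$. Since $2A(\eta)\le A(0)+A(2\eta)\le A(0)$, we obtain $A(0)\ge-CM$. The image of the uniform law under $\Psi$ has a density bounded below on $\Omega$, which proves the first bound.

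Convexity and $A\le0$ also give
$$A(\eta)\le(1-|\eta|/a)A(0)\le A(0)+CM|\eta|\qquad(|\eta|<a).$$
Let $\theta$ be real and $s$ small. For $|\zeta-\theta|\le s^2$, the sub-mean inequality on $B(\zeta,s+s^2)\supseteq B(\theta,s)$ and $v\le0$ yield
$$v(\zeta)\le(1+s)^{-2q}\operatorname*{mean}_{B(\theta,s)}v.$$
Averaging over $\theta$, we find that the mean of $\sup_{B(\theta,s^2)}v-v(\theta)$ is at most $CMs$.

The critical points of the cosine are simple, so $\Psi(B(\theta,s^2))\supseteq B(\Psi(\theta),cs^4)$ for a fixed $c>0$. Taking $r=cs^4$ proves the second bound, since its integrand is nonnegative. ∎

We now prove the theorem. The Gaussian feature map extends holomorphically to $\mathbb C^d$. It is bounded on bounded sets and satisfies $\tilde k(z,z')=\langle\tilde\phi(\bar z),\tilde\phi(z')\rangle$.

**Step 1: most of the Gram volume is insensitive to the last state.** Let $n=\lceil\log^2T\rceil$. For $\zeta\in\Omega'$, define the exterior product
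$$\Xi(\zeta)=\bigwedge_{t=1}^{T-n}\bigwedge_{i=1}^m\tilde\phi\big((g_{\omega_t\dots\omega_{T-n-1}}\zeta)_i\big),$$
where the empty word gives the identity. This holomorphic function is determined by the first $T-n$ symbols, and $\|\Xi\|\le e^{CT}$.

The number $\|\Xi(x_{T-n})\|^2$ is a principal minor of $\mathbf G$. By Lemma A.2, it is w.h.p. at least $e^{-mT\Lambda}$. Thus, for a set of initial words of probability $1-o(1)$, Lemma A.3 applies to $\log\|\Xi\|-CT$ with $M=T^2$.

Given such a word, $x_{T-n}$ has bounded density. Taking $r=T^{-12}$ in Lemma A.3 and using Markov's inequality, we obtain w.h.p.
$$\|\Xi\|\le2\|\Xi(x_{T-n})\|\quad\text{on }B(x_{T-n},T^{-12}).$$
The set $g_{\omega_{T-n}\dots\omega_{T-1}}(\Omega')$ contains $x_{T-n}$ and has diameter $O(\rho^n)=o(T^{-12})$. By the Schwarz lemma, $\|\Xi\|$ varies on this set by a factor of at most $2$.

Let $\mathcal E$ be the event that this last property holds and that all eigenvalues of $\mathbf G^\circ$ are at least $e^{-\Lambda}$. It holds w.h.p. and depends only on $\omega_0,\dots,\omega_{T-1}$.

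**Step 2: closing the orbit.** Fix a word in $\mathcal E$. For $\zeta\in\Omega'$, let $x_t(\zeta)=g_{\omega_t\dots\omega_{T-1}}(\zeta)$, and set
$$\Gamma(\zeta)=\det\big[k(x_s(\zeta),x_{t+1}(\zeta))\big]_{0\le s,t<T},\qquad\xi=\|\Xi(x^\circ_{T-n})\|.$$
The holomorphic function $\Gamma$ is the pairing of two exterior products. Each consists of $\Xi(x_{T-n}(\zeta))$, or its conjugate, and $mn$ further bounded factors. Hence $|\Gamma|\le C^n\xi^2$ on $\Omega'$, with $C\ge1$.

At $\zeta=x_0^\circ$, the matrix defining $\Gamma$ is a column permutation of $\mathbf G^\circ$. The Schur complement of the times $1,\dots,T-n$ in $\mathbf G^\circ$ has size $mn$ and eigenvalues at least $e^{-\Lambda}$. Therefore
$$|\Gamma(x_0^\circ)|=\det\mathbf G^\circ\ge e^{-mn\Lambda}\xi^2.$$

Apply the first bound of Lemma A.3 to $\log|\Gamma/(C^n\xi^2)|$, with $M=O(n\Lambda)=o(T^{3/4})$. Since $x_T$ has bounded conditional density, w.h.p.
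$$|\det\mathbf G'|=|\Gamma(x_T)|\ge e^{-T^{3/4}}\xi^2.$$
Features of real points have norm $1$, so $\det\mathbf G\le\|\Xi(x_{T-n})\|^2\le4\xi^2$. By Eq. (1),
$$|P_T(0)|=|\det\mathbf K_T|\ge\tfrac14e^{-T^{3/4}}.$$

**Step 3: the zeros.** By Lemma A.2, w.h.p. the entries of all $c_t$ are at most $mTe^\Lambda$ in modulus. By Eq. (2), the moduli of the coefficients of $P_T$ then sum to at most $e^{C\Lambda}$. Since $P_T$ is monic, Lemma 3.2 gives $\nu_T\to\sigma$ in probability.

Jensen's formula gives $\sum_\lambda\log^+|\lambda|\le C\Lambda$. Consequently, w.h.p.,
$$\sum_\lambda\big|\log|\lambda|\big|=2\sum_\lambda\log^+|\lambda|-\log|P_T(0)|\le2T^{3/4}.\qquad∎$$
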